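# THE NUMBER OF OPTIMAL A-FORESTS OF THE STOCHASTIC GENERALIZED TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix the direct costs and the transformation coefficients of an $m\times n$ stochastic generalized transportation problem (SGTP), and let the supplies, penalties and demand distributions vary. We ask how many A-forests are needed to solve all the resulting problems. We prove that a list of at most $1116^{m+n}$ full A-forests (bases) always suffices. For positive transformation coefficients and $\min(m,n)\ge 40$, the worst-case length of a shortest list is $\binom{m+n}{n}2^{\Theta(\min(m,n))}$. The upper bound comes from a theorem on polyhedra: a system in $d$ variables, with at most two variables in each inequality and at most $k\ge1$ inequalities on each pair of variables, has at most $1116^d k^{\lfloor d/2\rfloor}$ vertices. This is sharp up to the factor $1116^d$. The stable matchings of any marriage instance occur among the optimal A-forests of a single tableau.

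## 1. Introduction

In 1956, Ferguson and Dantzig [5] studied the allocation of aircraft to routes under random demand. In 1960, Elmaghraby [4] treated continuous demand distributions. He proposed guessing the pattern of positive cells and solving the equations that belong to it. A tableau with $N$ cells has $2^N$ such patterns.

In 1984, Qi [14] showed that only **A-forests**, whose components are trees or one-loop trees, need be considered. He gave a finitely convergent method that moves among them. He also observed that a single A-forest often stays optimal when the data change. In his example, the A-forest for the mean demands is optimal for the random demands as well.

This suggests a question. *For fixed direct costs and transformation coefficients, how many different A-forests can be needed as the supplies and demands vary?* Counting all A-forests is of little help, since a complete $m\times n$ tableau has at least $m^n(n+1)^{m-1}$ of them.

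The question amounts to counting the vertices of a dual polyhedron. For the stochastic transportation problem (STP), where all transformation coefficients are 1, the answer is $\binom{m+n-1}{n}$, by Balinski and Russakoff [2]. In that case the row degrees determine an optimal tree. This fails for the SGTP.

The best bound we know for general coefficients is that of McMullen's Upper Bound Theorem [12]. It gives $n^{(1+o(1))n}$ when $m=n$. Fukuda and Szedlák [6] studied polytopes with two variables per inequality. They showed that McMullen's bound is not attained in this class in dimension $d\ge4$, but that products of polygons come within a factor $O(e^{d/2})$ of it. So the restriction to two variables does not by itself give an exponential bound.

We prove that the answer is nevertheless simply exponential. Throughout, put

$$\Gamma=1116,\qquad \mu=\min(m,n),\qquad \nu=\max(m,n).$$

For any nonzero transformation coefficients, a list of $\Gamma^{m+n}$ full A-forests suffices. For positive coefficients and $\mu\ge40$, the worst-case length $V(m,n)$ of a shortest list satisfies

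$$2^{\lfloor \mu/40\rfloor}\binom{m+n}{n}\ \le\ V(m,n)\ \le\ \Gamma^{2\mu}\binom{m+n}{n}.\tag{1.1}$$

The underlying theorem applies to every system with at most two variables per inequality. Given the number of inequalities on each pair of variables, it determines the largest possible number of vertices up to a factor $\Gamma^d$. We have not tried to make $\Gamma$ small.

The question contains, up to the base of the exponential, Knuth's problem [10] of bounding the number of stable matchings. The first simply exponential bound for that problem is due to Karlin, Oveis Gharan and Weber [8]. Palmer and Pálvölgyi [13] improved it to $3.55^n$, and Kawarabayashi, Wada and Yoneda [9] have gone below $3^n$. Our constant does not compete with these. However, the arguments of [8] and [13] use the fact that a pair lies in at most one rotation, whereas a cell of the SGTP can lie on many optimal loops.

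Our proof borrows three ideas. The comparison of two dual solutions is a version of the decomposition argument for matching markets in Demange and Gale [3]. The halving step is adapted from the bound of Hrubeš and Yehudayoff [7] for shadows of the Birkhoff polytope. Revealing coordinates in random order follows Radhakrishnan [15] and Palmer and Pálvölgyi [13]. The additional step is to reveal a whole component at a time, so that its cost is shared among its nodes.

In Section 2, we formulate the SGTP. In Section 3, we reduce our question to counting vertices. In Sections 4 and 5, we cut vertices into pieces and count the pieces. In Section 6, we prove the theorem on polyhedra. In Section 7, we prove (1.1). In Section 8, we draw consequences for sensitivity analysis. In Section 9, we give two examples, the second being stable marriage.

## 2. The Stochastic Generalized Transportation Problem

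Let $S\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$ be the set of available cells, with at least one cell in each column. Let $\bar S$ be $S$ together with the slack cells $(i,n+1)$. The SGTP is

$$
\begin{aligned}
\min_{x,w}\quad&\sum_{(i,j)\in S}c_{ij}x_{ij}+\sum_{j=1}^n\phi_j(w_j)\\
\text{s.t.}\quad&\sum_{j:(i,j)\in\bar S}x_{ij}=a_i,\qquad i=1,\dots,m,\\
&\sum_{i:(i,j)\in S}r_{ij}x_{ij}=w_j,\qquad j=1,\dots,n,\\
&x\ge0,
\end{aligned}\tag{2.1}
$$

where

$$\phi_j(w)=q_j^+\,E(w-\xi_j)^+ +q_j^-\,E(\xi_j-w)^+.$$

Here $c_{ij}\ge0$, $r_{ij}\ne0$, $a_i>0$ and $q_j^++q_j^-\ge0$. The demand $\xi_j$ has distribution function $F_j$ and finite mean. Each $\phi_j$ is convex. If $F_j$ is continuous, then $\phi_j'=q_j^+F_j-q_j^-(1-F_j)$.

We call $(S,c,r)$ a **tableau** and $(a,q^+,q^-,F)$ a **scenario**. A tableau is **positive** if all $r_{ij}>0$. Fixing $w$ in (2.1) gives a linear program $T(w)$. Its dual feasible set is

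$$D=\{(u,v):\ u_i+r_{ij}v_j\le c_{ij}\ \text{ for }(i,j)\in S,\quad u_i\le0\ \text{ for all } i\}.\tag{2.2}$$

This polyhedron depends only on the tableau. It has one inequality for each cell of $\bar S$. A cell is **tight** at $(u,v)$ if its inequality holds with equality.

Let $\operatorname{Gr}x$, the graph of $x$, be the set of cells where $x$ is nonzero. Problem (2.1) always has an optimal solution. A feasible $(x,w)$ is optimal if and only if there is $(u,v)\in D$ such that

$$\text{all cells of }\operatorname{Gr}x\text{ are tight at }(u,v),\qquad -v_j\in\partial\phi_j(w_j)\ \text{ for all }j\tag{2.3}$$

(see [14, Section 2]). As usual in convex programming, multipliers that serve for one optimal solution serve for all of them.

## 3. Catalogues of A-Forests

An A-forest is a set of cells that meets every row and whose columns in the constraint matrix of $T(w)$ are linearly independent. This is equivalent to the description by trees and one-loop trees in [14]. We call it **full** if it has $m+n$ cells. The full A-forests are the bases of $T(w)$.

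**Definition 3.1** A **catalogue** for a tableau is a family of full A-forests such that, in every scenario, some optimal solution of (2.1) has its graph inside a member of the family. We write $V(m,n)$ for the largest size of a smallest catalogue, taken over all positive $m\times n$ tableaux. □

Let $P=\{y\in\mathbf R^d:Ay\le b\}$. A **basis** is a set of $d$ linearly independent inequalities. It is **feasible** if the point where they are all tight lies in $P$. The system is **nondegenerate** if exactly $d$ inequalities are tight at each vertex. The next lemma is standard.

**Lemma 3.2** Suppose $P$ has a vertex. Obtain $P'$ by adding $\eta^h$ to the $h$-th right-hand side, for each $h$. For small $\eta>0$, $P'$ is nondegenerate, every feasible basis of $P'$ is feasible for $P$, and $P'$ has at least as many vertices as $P$.

**Proof** Take a basis and an inequality $h$ outside it. The slack of $h$ at the basic solution is a polynomial in $\eta$. It is nonzero because it contains $\eta^h$, and its constant term is the corresponding slack for $P$. This proves the first two claims.

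Given a vertex $y$ of $P$, choose a linear function whose only maximizer on $P$ is $y$. It is bounded above on $P'$, so it has an optimal basis there. That basis is feasible for $P$, hence optimal for $P$, and so it determines $y$. Different vertices of $P$ therefore give different vertices of $P'$. □

Apply the lemma to $D$, numbering the slack cells last. After a translation of $u$, the result is the dual polyhedron $D'$ of a tableau $(S,c',r)$ with $c'\ge0$.

**Theorem 3.3**

(a) The feasible bases of $D'$ form a catalogue for $(S,c,r)$.

(b) If $D$ is nondegenerate, its feasible bases form the unique smallest catalogue. Every optimal solution in every scenario then has its graph inside one of them.

(c) $V(m,n)$ is the largest number of vertices of (2.2) over all positive $m\times n$ tableaux.

**Proof** (a) Let $(x^*,w^*)$ be optimal. The problem $T(w^*)$ with costs $c'$ has an optimal basis. This basis is feasible for $D'$, hence for $D$. So it is also optimal for $T(w^*)$ with costs $c$, and its basic solution is optimal for (2.1).

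(b) The cells tight at a point of $D$ are all tight at some vertex of $D$. With (2.3), this proves the second statement.

Now let $B$ be a feasible basis, with vertex $(u,v)$. For any supplies $a$, choose a feasible $(x,w)$ with $\operatorname{Gr}x=B$. Put $q_j^+=q_j^-=Q>\max_j|v_j|$. Let $F_j$ be uniform on an interval about $w_j$, placed so that $Q(2F_j(w_j)-1)=-v_j$. Then (2.3) holds.

Any optimal $(x',w')$ satisfies (2.3) with the same $(u,v)$. This forces $w'=w$ and $\operatorname{Gr}x'\subseteq B$, so $x'=x$. Hence every catalogue contains $B$.

(c) The upper bound follows from (a). The lower bound follows from Lemma 3.2 and (b), applied to $D'$. □

## 4. Types, Blocks and Pieces

In Sections 4 to 6, $P=\{y\in\mathbf R^d:Ay\le b\}$ is any system in which each inequality involves one or two variables. Let $k_{ij}$ be the number of inequalities that involve both $y_i$ and $y_j$. Put

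$$M=\max\prod_{\{i,j\}\in\mathcal M}k_{ij},\tag{4.1}$$

where $\mathcal M$ runs over all families of disjoint pairs of indices. The empty family is allowed, so $M\ge1$. Until Theorem 6.2, we assume that the system is nondegenerate. We write $B(y)$ for the basis of a vertex $y$.

**Definition 4.1** The **type** of a vertex $y$ is the list of pairs $(\tau_i^+,\tau_i^-)$, $i=1,\dots,d$. Here $\tau_i^+$ and $\tau_i^-$ count the inequalities of $B(y)$ in which the $i$-th coefficient is positive and negative, respectively.

Join two indices if some inequality of $B(y)$ involves both. The node sets of the components of this graph are the **blocks** of $y$. If $K$ is a block, the pair $(K,y_K)$ is a **piece** of $y$. □

The matrix of $B(y)$ is nonsingular and block diagonal. So a block $K$ carries exactly $|K|$ inequalities of $B(y)$, and they determine $y_K$. They are all the tight inequalities whose variables lie in $K$, so they depend only on the piece. For the polyhedron $D$, the blocks correspond to the trees and one-loop trees left when the slack cells are removed.

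**Lemma 4.2** There are at most $(100/9)^d$ types.

**Proof** Each $\tau_i^++\tau_i^-$ is at least 1, and these numbers sum to at most $2d$. For $0<x<1$, the number of types is therefore at most

$$x^{-2d}\Big(\sum_{s\ge1}(s+1)x^s\Big)^d=x^{-2d}\big((1-x)^{-2}-1\big)^d.$$

Take $x=2/5$. □

From now on, $Y$ is the set of vertices of one fixed type. A piece means a piece of a member of $Y$.

**Lemma 4.3 (Comparison)** Let $y,y'\in Y$ and $\delta=y'-y$. Then

$$\sum_i\operatorname{sgn}(A_{hi})\operatorname{sgn}(\delta_i)=0\qquad\text{for every }h\in B(y).\tag{4.2}$$

Consequently, for each piece $(K,z)$ there are signs $\epsilon_i=\pm1$, $i\in K$, with the following property. For every $y'\in Y$, the number $\epsilon_i\operatorname{sgn}(y_i'-z_i)$ is the same for all $i\in K$.

**Proof** Let $\sigma_h$ be the left side of (4.2). If $h\in B(y)$, then $\sum_iA_{hi}\delta_i\le0$. This sum has at most two nonzero terms, so $\sigma_h\le0$. In the same way, $\sigma_h\ge0$ for $h\in B(y')$. Since the types agree,

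$$\sum_{h\in B(y)}\sigma_h=\sum_i(\tau_i^+-\tau_i^-)\operatorname{sgn}(\delta_i)=\sum_{h\in B(y')}\sigma_h.$$

Hence all these $\sigma_h$ are zero.

For the second statement, take a spanning tree of the block $K$. Choose the signs so that $\epsilon_j=-\operatorname{sgn}(A_{hi}A_{hj})\,\epsilon_i$ whenever inequality $h$ gives the tree edge $\{i,j\}$. Then apply (4.2) along the tree. □

Thus one coordinate of $y'$ tells us on which side of a piece $y'$ lies in all the coordinates of that piece.

**Lemma 4.4** If $(K,z)$ and $(K',z')$ are distinct pieces and $i\in K\cap K'$, then $z_i\ne z_i'$.

**Proof** Let the pieces belong to $y$ and $y'$, and suppose $z_i=z'_i$. By Lemma 4.3, $y$ and $y'$ agree on $K\cup K'$. The inequalities of the first piece are then tight at $y'$, so they belong to $B(y')$. They connect $K$, so $K\subseteq K'$. By symmetry $K=K'$, and the pieces coincide. □

## 5. The Number of Pieces on a Block

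Let $N(K)$ be the number of pieces with block $K$. Let $k(K)$ be the largest of 1 and the numbers $k_{ij}$ with $i,j\in K$.

**Lemma 5.1** $N(K)\le4^{|K|-1}k(K)$.

**Proof** We may assume $N=N(K)\ge2$. The proof has three steps.

**A. The pieces form a chain.** Take two pieces $z,z'$ on $K$. By Lemma 4.4, they differ in every coordinate. Replace some variables by their negatives so that $z<z'$ in every coordinate. The vertices in $Y$ still have a common type.

The signs $\epsilon_i$ of $z$ are now all equal. So any other piece on $K$ is either above $z$ in all coordinates or below $z$ in all coordinates. Its own signs are then all equal too. Hence the pieces can be listed as

$$z^1<z^2<\dots<z^N\qquad\text{in every coordinate.}$$

Let $B^t$ be the set of inequalities of $z^t$. By (4.2), each of them has one positive and one negative coefficient. We scale it to the form

$$y_j-\gamma y_i\le\beta,\qquad\gamma>0,$$

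and call $i$ its **tail**, $j$ its **head** and $\gamma$ its **gain**. Since the type is fixed, all the $B^t$ have the same multiset of tails and the same multiset of heads. For a set $C$ of these inequalities, let $\gamma(C)$ be the product of their gains.

**B. Gains decrease along the chain.** An **$\ell$-run** is a family $(C_t)_{t\in I}$, where $I\subseteq\{1,\dots,N\}$, $C_t\subseteq B^t$ and $|C_t|=\ell$, such that all the $C_t$ have the same multiset of tails and the same multiset of heads.

Let $s<t$ be in $I$, and put $\delta=z^t-z^s>0$. An inequality of $B^s$ with tail $i$ and head $j$ has $\gamma\ge\delta_j/\delta_i$. One of $B^t$ has $\gamma\le\delta_j/\delta_i$. Multiplying, we obtain

$$\gamma(C_s)\ \ge\ \frac{\prod_{\text{heads}}\delta_j}{\prod_{\text{tails}}\delta_i}\ \ge\ \gamma(C_t).\tag{5.1}$$

If $\gamma(B^s)=\gamma(B^t)$, then every inequality of $B^s$ is tight at $z^t$, which gives $z^s=z^t$. So $(B^t)_{t=1}^N$ is a $|K|$-run on which $\gamma$ takes $N$ different values.

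**C. Halving.** Let $L(\ell)$ be the largest number of values that $\gamma$ takes on an $\ell$-run. Clearly $L(1)\le k(K)$.

Consider an $\ell$-run with $\ell\ge2$, and put $g=\lfloor\ell/2\rfloor$. Fix a submultiset of $g$ of its tails. For each $t$, choose $C_t'\subseteq C_t$ with these tails. There are at most $\binom\ell g$ possibilities for the multiset of heads of $C'_t$. Group the indices $t$ accordingly.

Within one group, $(C_t')$ and $(C_t\setminus C_t')$ are both runs. By (5.1), their gains are monotone in $t$, so they change at most $L(g)-1$ and $L(\ell-g)-1$ times. The product $\gamma(C_t)$ changes only when one of these factors changes. Therefore

$$L(\ell)\le\binom\ell g\big(L(g)+L(\ell-g)\big).$$

We deduce $L(\ell)\le4^{\ell-1}k(K)$ by induction. For $\ell=2g$, the two factors on the right are at most $2^{2g-1}$ and $2^{2g-1}k(K)$. For $\ell=2g+1$, they are at most $\frac34\,4^g$ and $\frac54\,4^gk(K)$. Finally, $N\le L(|K|)$ by step B. □

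## 6. Assembling the Pieces

Lemma 5.1 alone does not give an exponential bound, because there are too many partitions into blocks. We now show that a block $K$ can be located at an average cost that is only exponential in $|K|$.

**Lemma 6.1** $|Y|\le(5e^3)^dM$.

**Proof** We describe a random procedure that outputs at most one vertex. We then show that each $y\in Y$ is output with probability at least $(5e^3)^{-d}M^{-1}$. Since these probabilities sum to at most 1, the lemma follows.

**A. The procedure.** Choose a uniformly random ordering $\pi$ of the indices. Starting with no pieces selected, repeat the following steps until the selected blocks cover all indices.

(1) Let $i$ be the first uncovered index in $\pi$. Let $Y'$ be the set of vertices in $Y$ that have all the selected pieces. Let $U$ be the union, over $y'\in Y'$, of the block of $y'$ containing $i$.

(2) Choose an integer $\kappa\ge1$ with probability $4^{\kappa-1}/5^\kappa$.

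(3) Choose uniformly a set $K$ with $i\in K\subseteq U$ and $|K|=\kappa$.

(4) Select uniformly one of the $N(K)$ pieces on $K$.

If a choice is impossible, stop without output. Otherwise output the point formed by the selected pieces.

Fix $y\in Y$. For given $\pi$, the pieces of $y$ can be selected in only one order. Let $U_K$ be the set $U$ that occurs in this order at the turn of the block $K$ of $y$. It is determined by $y$, $K$ and $\pi$. By Lemma 5.1,

$$\Pr(\text{output }y\mid\pi)\ \ge\ \prod_K\left[5^{|K|}\,k(K)\binom{|U_K|}{|K|}\right]^{-1}\ \ge\ \frac1{5^dM}\prod_K\binom{|U_K|}{|K|}^{-1},\tag{6.1}$$

where $K$ runs over the blocks of $y$. The second inequality holds because the blocks are disjoint.

**B. The size of $U_K$.** Fix a block $K$ of $y$, put $\kappa=|K|$, and fix $i\in K$. Condition on $i$ being the first member of $K$ in $\pi$. Call an index **early** if it precedes $i$ in $\pi$.

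At the turn of $K$, every early index is covered by a selected piece. So every $y'\in Y'$ agrees with $y$ at the early indices, and the block of $y'$ containing $i$ has no early index.

List all pieces whose block contains $i$ and whose $i$-th coordinate exceeds $y_i$, in increasing order of that coordinate. By Lemma 4.4 there are no ties. Go through their blocks in this order, reading each block in increasing order of index. Record each index outside $K$ when it first appears. This gives a sequence $l_1,l_2,\dots$ that depends on $y$ and $i$ but not on $\pi$. Let $G^+$ be the length of its longest initial segment without an early index.

Suppose $y'\in Y'$ has the piece $(K',z')$ with $i\in K'$ and $z_i'>y_i$. Let $(K'',z'')$ be any piece in the list that contains an early index $l$. Since $y_l'=y_l$, Lemma 4.3 applied to $(K'',z'')$ gives

$$\operatorname{sgn}(y_i'-z_i'')=\operatorname{sgn}(y_i-z_i'')=-1.$$

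So $(K',z')$ comes before every listed piece that contains an early index. It follows that $K'\setminus K\subseteq\{l_1,\dots,l_{G^+}\}$.

Define $G^-$ in the same way from the pieces whose $i$-th coordinate is below $y_i$, listed in decreasing order. The same argument applies to them. If $z_i'=y_i$, then $K'=K$ by Lemma 4.4. Hence

$$|U_K|\le\kappa+G^++G^-.\tag{6.2}$$

**C. Averaging.** The event $G^+\ge g$ requires $i$ to be first among the $\kappa+g$ indices of $K\cup\{l_1,\dots,l_g\}$. Its conditional probability is therefore at most $\kappa/(\kappa+g)$. Thus $\Pr(1+G^+/\kappa\ge x)\le1/x$ for $x\ge1$, and

$$E\log(1+G^+/\kappa)\le\int_0^\infty e^{-t}\,dt=1.$$

The same holds for $G^-$. By (6.2),

$$\binom{|U_K|}\kappa\le\Big(\frac{e|U_K|}\kappa\Big)^\kappa\le\Big[e\Big(1+\frac{G^+}\kappa\Big)\Big(1+\frac{G^-}\kappa\Big)\Big]^\kappa.$$

So $E\log\binom{|U_K|}\kappa\le3\kappa$. This holds for each choice of $i$, and hence without conditioning.

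Now average (6.1) over $\pi$. Jensen's inequality and $\sum_K|K|=d$ give $\Pr(\text{output }y)\ge5^{-d}M^{-1}e^{-3d}$. □

**Theorem 6.2 (Upper Bound Theorem)** Let $P\subseteq\mathbf R^d$ be given by linear inequalities with at most two variables each, and let $M$ be as in (4.1). Then $P$ has at most $\Gamma^dM$ vertices. In particular, if all $k_{ij}\le k$, where $k\ge1$, then $P$ has at most $\Gamma^dk^{\lfloor d/2\rfloor}$ vertices.

Conversely, for any prescribed numbers $k_{ij}$, some such $P$ has at least $M$ vertices.

**Proof** By Lemma 3.2, we may assume that the system is nondegenerate. Lemmas 4.2 and 6.1 then give the bound, since $500e^3/9<1116$.

For the converse, take a family $\mathcal M$ that attains (4.1). For each of its pairs, use the $k_{ij}$ inequalities and the bounds $y_i,y_j\ge0$ to define a polygon with $k_{ij}+2$ vertices. Restrict every other variable to $[0,1]$, and make all remaining inequalities redundant. The resulting product has at least $M$ vertices. □

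Thus the products of polygons in [6] are extremal, up to a factor $\Gamma^d$, for every distribution of the inequalities among the pairs of variables.

## 7. The Number of Optimal A-Forests

**Theorem 7.1** Every $m\times n$ tableau has a catalogue with at most $\Gamma^{m+n}$ members. For positive tableaux,

$$V(m,n)\le\Gamma^{2\mu}\binom\nu\mu.$$

**Proof** In (2.2) each pair of variables occurs in at most one inequality, so $M=1$. The first statement follows from Theorems 3.3(a) and 6.2.

For the second, we count the vertices of $D$. Suppose $m\ge n$. A feasible basis has $m+n$ cells and meets every row, so at most $n$ rows contain two or more of its cells. Choose a set $I$ of $n$ rows that includes these. The basis has exactly $2n$ cells in the rows of $I$. Hence $(u_I,v)$ is a vertex of the polyhedron defined by the inequalities of those rows.

There are $\binom mn$ choices of $I$, and at most $\Gamma^{2n}$ vertices for each. Finally, $v$ determines $u$, because at a vertex $u_i=\min\{0,\min_j(c_{ij}-r_{ij}v_j)\}$.

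If $n\ge m$, argue in the same way with the columns $1,\dots,n$. Here positivity gives $v_j=\min_i(c_{ij}-u_i)/r_{ij}$, so $u$ determines $v$. □

We now show that a factor exponential in $\mu$ is necessary. We first gain a polynomial factor from A-forests with a loop, and then take products.

**Lemma 7.2** For $m,n\ge2$,

$$V(m,n)\ \ge\ \binom\nu2\binom{m+n-4}{m-2}\ \ge\ \frac{\mu(\mu-1)}{32}\binom{m+n}n.$$

**Proof** Let $c$ and $\rho$ be nonnegative $m\times n$ arrays. For $\varepsilon\ge0$, let $P_\varepsilon$ be the set of $(y,z,\lambda)$ with $z_n=0$ and

$$y_i+(1+\varepsilon\rho_{ij})z_j+\rho_{ij}\lambda\le c_{ij},\qquad\varepsilon y_i\le\lambda\qquad\text{for all }i,j.$$

For $\varepsilon>0$, the substitution $u_i=y_i-\lambda/\varepsilon$, $v_j=z_j+\lambda/\varepsilon$ maps $P_\varepsilon$ bijectively onto the polyhedron $D$ with $r_{ij}=1+\varepsilon\rho_{ij}$.

**A. For small $\varepsilon$, $P_\varepsilon$ has at least as many vertices as $P_0$.** Take a vertex of $P_0$, a linear function maximized on $P_0$ only there, and a box $W$ centered there. Some point satisfies all the inequalities of $P_0$ strictly. So such points exist arbitrarily near the vertex, and each lies in $P_\varepsilon$ for small $\varepsilon$.

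By compactness, the maximizers of the function on $P_\varepsilon\cap W$ converge to the vertex as $\varepsilon\to0$. For small $\varepsilon$, a maximizing vertex of $P_\varepsilon\cap W$ is interior to $W$, so it is a vertex of $P_\varepsilon$. Different vertices of $P_0$ thus give different vertices of $P_\varepsilon$.

**B. Vertices of $P_0$.** Take $c_{ij}=j4^i$ and $\rho_{ij}=j2^i$. Then $P_0$ is given by $z_n=0$, $\lambda\ge0$ and

$$y_i+z_j\le j\,\alpha_i(\lambda),\qquad\text{where }\alpha_i(\lambda)=4^i-2^i\lambda.$$

Choose rows $h<k$ and put $\lambda=2^h+2^k$. Then $\alpha_h(\lambda)=\alpha_k(\lambda)$, and no other two of the $\alpha_i(\lambda)$ agree. Let $\theta_1>\dots>\theta_{m-1}$ be their distinct values, with $\theta_{s^*}$ the repeated one. Choose integers

$$1=j_0\le j_1\le\dots\le j_{m-1}=n\qquad\text{with }j_{s^*-1}<j_{s^*}.$$

There are $\binom{m+n-4}{m-2}$ such choices. Define $z$ by $z_n=0$ and $z_{j+1}-z_j=\theta_s$ for $j_{s-1}\le j<j_s$. Put $y_i=\min_j(j\alpha_i(\lambda)-z_j)$.

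If $\alpha_i(\lambda)=\theta_s$, this minimum is attained exactly for $j_{s-1}\le j\le j_s$. So the tight cells connect all rows and columns. They include four cells $(h,j)$, $(h,j+1)$, $(k,j)$, $(k,j+1)$, whose equations force $\alpha_h(\lambda)=\alpha_k(\lambda)$ and so determine $\lambda$. The tight cells and $z_n=0$ then determine $y$ and $z$. Hence the point is a vertex.

Different choices give different $(\lambda,z)$. Thus $P_0$ has at least $\binom m2\binom{m+n-4}{m-2}$ vertices.

**C. Conclusion.** In $P_0$, the condition $z_n=0$ merely removes the freedom to add a constant to $y$ and subtract it from $z$. So rows and columns play symmetric roles, and the transposed construction gives $\binom n2\binom{m+n-4}{m-2}$ vertices. With Theorem 3.3(c), this proves the first inequality.

The ratio of the middle expression in the lemma to $\binom{m+n}n$ is

$$\frac{\mu(\mu-1)}2\cdot\frac{\nu^2(\nu-1)^2}{(m+n)(m+n-1)(m+n-2)(m+n-3)}.$$

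The second factor is at least $1/16$, because $2\nu\ge m+n$. □

**Theorem 7.3** If $\mu\ge40$, then

$$2^{\lfloor\mu/40\rfloor}\binom{m+n}n\le V(m,n)\le\Gamma^{2\mu}\binom{m+n}n.$$

**Proof** The upper bound follows from Theorem 7.1. For the lower bound, note that the dual polyhedron of a block diagonal tableau is a product. Hence

$$V(m'+m'',n'+n'')\ge V(m',n')\,V(m'',n'').\tag{7.1}$$

We use only (7.1) and Lemma 7.2, which are symmetric in rows and columns. So we may assume $m\ge n$.

Put $t=\lfloor n/40\rfloor$ and $p=n/(m+n)\le1/2$. For $s=1,\dots,t$, put

$$m_s=\Big\lfloor\frac{m+s-1}t\Big\rfloor,\qquad n_s=\Big\lfloor\frac{n+s-1}t\Big\rfloor,\qquad d_s=m_s+n_s,\qquad p_s=\frac{n_s}{d_s}.$$

The $m_s$ sum to $m$, the $n_s$ sum to $n$, and $m_s\ge n_s\ge40$. Also

$$|n_s-pd_s|=|(1-p)(n_s-n/t)-p(m_s-m/t)|<1.$$

A standard consequence of Stirling's formula [11, Chapter 10, Lemma 7] is

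$$\binom{d_s}{n_s}p_s^{n_s}(1-p_s)^{m_s}\ge\sqrt{\frac{d_s}{8m_sn_s}}\ge\frac1{\sqrt{8n_s}}.$$

From $\log x\le x-1$ we get

$$n_s\log\frac{p_s}p+m_s\log\frac{1-p_s}{1-p}\le\frac{(n_s-pd_s)^2}{d_s\,p(1-p)}\le\frac2{n_s-1}.$$

Combining these with Lemma 7.2 gives

$$V(m_s,n_s)\,p^{n_s}(1-p)^{m_s}\ \ge\ \frac{n_s(n_s-1)}{32\sqrt{8n_s}}\,e^{-2/(n_s-1)}\ >\ 2,$$

since the middle expression is increasing in $n_s$ and exceeds $2.5$ at $n_s=40$.

By (7.1), $V(m,n)\,p^n(1-p)^m\ge2^t$. Since $\binom{m+n}np^n(1-p)^m\le1$, the theorem follows. □

By (7.1) and Fekete's lemma, $V(n,n)^{1/n}$ has a limit. It is finite by Theorem 7.1, and Lemma 7.2 with $m=n=40$ shows that it exceeds $4.13$. For the STP the corresponding limit is 4. We do not know its value for the SGTP.

## 8. Sensitivity Analyses

Section 8 of [14] discusses when one A-forest survives a perturbation of the data. We can now bound the number of A-forests needed under perturbations of any size.

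**(A). Supplies, penalties and demand distributions.**

One catalogue serves for all simultaneous changes of these data. If $D$ is nondegenerate, Theorems 3.3(b) and 7.1 show that at most $(2\Gamma)^{m+n}$ A-forests are ever optimal. Some nondegeneracy is needed for this statement: if $c=0$ and $r=1$, every A-forest is optimal when the penalties vanish.

For any tableau, the catalogue of Theorem 3.3(a) can be listed in $2^{O(m+n)}$ arithmetic operations. One enumerates the vertices of $D'$ by pivoting [1], with $\eta$ kept symbolic. Also, a dual simplex method for $T(w)$ visits at most $\Gamma^{m+n}$ different vertices of $D$, whatever its pivot rule.

**(B). Direct costs and transformation coefficients.**

**Theorem 8.1** Let $Z\subseteq S$, and fix $c_{ij}$ and $r_{ij}$ only for the cells outside $Z$. There is a family of at most $2^{|Z|}(2\Gamma)^{m+n}$ sets of cells that includes an optimal A-forest for every scenario and every choice of the coefficients on $Z$.

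**Proof** Delete the cells of $Z$, and delete any column left empty. Take the catalogue of Theorem 3.3(a) for the remaining tableau. It has at most $\Gamma^{m+n}$ members. The proof of that theorem shows that it contains an optimal basis for every feasible right-hand side.

Let $(x^*,w^*)$ be optimal for the original problem. Keep $x^*$ on $Z$, and solve $T(w^*)$ again in the other cells. This gives an optimal solution with graph inside $B\cup Z$, for some member $B$ of the catalogue.

The optimal solutions of $T(w^*)$ with graph inside $B\cup Z$ form a face of its feasible polytope. The graph of any vertex of this face is an optimal A-forest. It is one of at most $2^{m+n+|Z|}$ subsets of $B\cup Z$. □

So the bound remains $2^{O(m+n)}$ even if the coefficients of $O(m+n)$ specified cells are completely unknown.

## 9. Two Examples

**(I). A $2\times2$ tableau.** Take

$$c=\begin{pmatrix}2&2\\3&8\end{pmatrix},\qquad r=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

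Table 1 lists four vertices of $D$. Column 3 is the slack column.

| $u$ | $v$ | tight cells |
|---|---|---|
| (0, 0) | (2, 2) | (1,1), (1,2), (1,3), (2,3) |
| (−1, 0) | (3, 3) | (1,1), (1,2), (2,1), (2,3) |
| (−2, 0) | (3, 4) | (1,2), (2,1), (2,2), (2,3) |
| (−3, −2) | (5, 5) | (1,1), (1,2), (2,1), (2,2) |

Table 1

As in the proof of Theorem 3.3(b), each is the only optimal A-forest in some scenario. A $2\times2$ STP needs at most three. The last A-forest is a proper loop. It has the same row degrees as the second, which shows that row degrees do not determine an optimal A-forest.

**(II). Stable marriage.** Suppose $n$ men (rows) and $n$ women (columns) have strict, complete preference lists. A perfect matching is **stable** if no man and woman prefer each other to their partners.

Put $\alpha_{ij}=3^s$ if woman $j$ is $s$-th from the bottom of man $i$'s list. Put $\beta_{ij}=3^s$ if man $i$ is $s$-th from the bottom of woman $j$'s list. With $Q=3^n$, define

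$$r_{ij}=\frac{\alpha_{ij}}{\beta_{ij}},\qquad c_{ij}=Qr_{ij}-\alpha_{ij}\ge0,\qquad a_i=1,\qquad q_j^+=0,\qquad q_j^-=Q.$$

**Theorem 9.1** For these data, a perfect matching is the graph of an optimal solution of (2.1) for some demand distributions if and only if it is stable. Each stable matching is the graph of the unique optimal solution for suitable uniform demands.

**Proof** Put $\bar u_i=-u_i$ and $\bar v_j=Q-v_j$. The inequality of cell $(i,j)$ becomes

$$\frac{\bar u_i}{\alpha_{ij}}+\frac{\bar v_j}{\beta_{ij}}\ge1.\tag{9.1}$$

Suppose a perfect matching is the graph of an optimal solution. We have $\bar u\ge0$, and (2.3) gives $\bar v\ge0$ because $\partial\phi_j\subseteq[-Q,0]$. Each matched cell $(i,j)$ is tight, so $\bar u_i\le\alpha_{ij}$ and $\bar v_j\le\beta_{ij}$ there. If a man and a woman preferred each other to their partners, the left side of (9.1) for their cell would be at most $2/3$. So the matching is stable.

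Conversely, take a stable matching. For each matched cell $(i,j)$, put

$$\bar u_i=\alpha_{ij}/2,\qquad\bar v_j=\beta_{ij}/2,\qquad x_{ij}=1,\qquad w_j=r_{ij},$$

and let $x$ be zero elsewhere. In any other cell of $S$, stability makes one term of (9.1) at least $3/2$. Since also $\bar u>0$, the tight cells are exactly the matched cells.

Let $\xi_j$ be uniform on $[0,Qw_j/\bar v_j]$. Then $\phi_j'(w_j)=-Q+\bar v_j=-v_j$, so (2.3) holds. Every optimal solution uses only tight cells, and so equals $x$. □

Each stable matching therefore lies in some member of every catalogue for this tableau. A full A-forest has at most $n/2$ loops, and so contains at most $2^{n/2}$ perfect matchings. Hence the instance has at most $2^{n/2}V(n,n)$ stable matchings. In this sense Theorem 7.1 extends the simply exponential bound of [8], with a larger constant, from marriage instances to all tableaux.
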